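\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uf}{U_{\rm f}}
\newcommand{\Ub}{U_{\rm b}}
\newcommand{\Uc}{U_{\rm c}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{A critical price for feedback over all nonlinear codes\\ of a memoryless, finite-range sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions sent to a sensor save feedforward energy, but they are themselves noisy and costly. Boominathan and Pitkow found that, among stationary linear codes for a scalar Gaussian world, this tradeoff produces phase transitions in whether feedback is used at all. We prove that such transitions occur when the optimization runs over all nonlinear, time-varying codes. We assume a memoryless sensor, squared-error loss, and a regularity condition. The condition holds for smoothly observed, uniformly mixing, bounded hidden Markov worlds of any dimension, and for the scalar Gaussian world with any quantizing or saturating sensor. Feedback carrying $I$ nats can then be removed at a cost of at most $KI$ in error and no cost in feedforward energy, where $K$ depends only on the world and the sensor. Consequently there is a finite price above which exactly zero feedback is optimal. For nondegenerate finite-level sensors and Gaussian channels, this critical price is a non-monotonic function of the feedforward price. For a two-state world we obtain the entire sequence of feedforward coding, predictive coding, feedforward coding again, and silence. One prediction of the linear theory fails: useful feedback need not be the cheaper channel. For an ideal sensor of the Gaussian world, as the feedforward price $\Uf$ vanishes, the leading-order benefit of feedback lasts up to feedback prices of exact order $\sqrt{\Uf}/\log(1/\Uf)$.
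\end{abstract}

\section{Introduction}
Efficient coding \cite{barlow} asks a sensor to spend little on what the brain already knows. Predictive coding \cite{srinivasan,rao} achieves this by telling the sensor what to expect. Boominathan and Pitkow \cite{bp} observed that the prediction also travels through noisy, costly neurons. They optimized a linear circuit that pays for both directions and found three phases: silence, feedforward messages only, and predictive coding. Their phase diagram has three main features.
\begin{enumerate}
\item Feedback switches off completely at a finite price.
\item Feedback is useful only at intermediate feedforward prices.
\item Feedback is useful only if it is cheaper than feedforward signaling.
\end{enumerate}

Neurons are not restricted to linear codes, so it matters which of these features belong to the inference problem itself. Multivariate and nonlinear tasks are left open in \cite{bp}. The obstacle is that sensor and brain form a team with nonclassical information, as in Witsenhausen's counterexample \cite{wits}. The best nonlinear code is unknown even without feedback, so one cannot expand the cost around it.

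There is also a reason to doubt the first feature. If the best feedforward sensor is indifferent between two messages, a feedback signal of amplitude $\varepsilon$ can break the tie. It may then gain order $\varepsilon$ while costing order $\varepsilon^2$, and be useful at every price. We give an example in which this happens under the $0$--$1$ loss.

Our main result is that it cannot happen under squared error, for a memoryless sensor in a regular world (Section~\ref{problem}). The proof does not identify the optimal code. It converts an arbitrary feedback code into a feedforward one. A refinement of this conversion proves the second feature for nondegenerate finite-level sensors. We then show that the third feature fails, by an unbounded factor.

\section{Related work}
The closest work is \cite{bp}, whose architecture and costs we use. Its phase boundary is derived for stationary linear codes, and rests on an empirical observation about the shape of the cost function.

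With perfect, free feedback, linear codes are optimal for tracking a directly observed scalar Gaussian source over a Gaussian channel \cite{bansal,tsm}. Gattami \cite{gattami} studies Gaussian tracking with prescribed, unpriced noisy feedback signals. Mahajan and Teneketzis \cite{mt} give a sequential decomposition for real-time coding with noisy feedback. Feedback is known to be useless for certain symmetric or matched channels \cite{wv,gastpar}. Nonlinear maps can beat linear ones when the decoder has side information \cite{akyol} or feedback is noisy \cite{bys}. Xiang and Kim \cite{xk} raise an analogous threshold question for error exponents. None of these works establishes a critical price for feedback over nonlinear tracking codes.

The marginal value of a little information has been studied since Radner and Stiglitz \cite{rs,cs,whit}. De Lara and Gossner \cite{dg} show that it can be zero, finite or infinite, depending on the local geometry of the decision problem. Infinite slopes also arise for encoder cooperation \cite{nle}. We make no assumption about uniqueness or curvature at the optimum, and our bound is uniform over channels and horizons.

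We borrow three ideas. The minimum mean squared error is concave in the joint distribution \cite{wuverdu}; our conversion is a quantitative use of this fact. Subtracting the predictable part of a channel input saves power (see \cite{liuelia}). Correlations can be bounded by duplicating variables, as in statistical mechanics \cite{ginibre}.

\section{Defining the problem}\label{problem}
A stationary process $(x_t,o_t)$ describes a square-integrable world state $x_t\in\R^d$ and a sensory observation $o_t\in\mathcal O$. Write $y^t=(y_1,\dots,y_t)$. For $t=1,\dots,T$,
\begin{align}
z_t&=p_t(y^{t-1})+\eta_{{\rm b},t}&&\text{noisy feedback}\label{fb}\\
u_t&=h_t(o_t,z_t)&&\text{sensor message}\\
y_t&=u_t+\eta_{{\rm f},t}&&\text{noisy feedforward}\label{ff}\\
\hat x_t&=\E[x_t\mid y^t]&&\text{estimation.}
\end{align}
The channel noises are independent standard Gaussians. A \emph{strategy} is any sequence of measurable maps $p_t,h_t$. As in \cite{bp}, the sensor has no memory. The brain's memory is unrestricted. A strategy is \emph{feedforward} if $p_t=0$ and $h_t$ ignores $z_t$, and \emph{silent} if also $h_t=0$. The optimal cost is
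\begin{equation}
J(\Uf,\Ub)=\limsup_{T\to\infty}\ \inf\ \frac1T\sum_{t=1}^T\E\left[|x_t-\hat x_t|^2+\Uf u_t^2+\Ub p_t^2\right].
\end{equation}
The prices $\Uf$ and $\Ub$ are the channel noise costs of \cite{bp}. We have rescaled the noises and dropped the additive constant $\Uf+\Ub$. Let $J(\Uf,\infty)$ be the optimum over feedforward strategies. The \emph{critical price} is
\[
\Uc(\Uf)=\inf\{\Ub\ge0:\ J(\Uf,\Ub)=J(\Uf,\infty)\}\in[0,\infty].
\]
Feedback strictly lowers the cost when $\Ub<\Uc$, and does not lower it when $\Ub>\Uc$.

{\bf Regular worlds:} Let $\mathcal O$ be a finite disjoint union of points and compact boxes of dimension at most $n$. Densities on $\mathcal O$ refer to unit mass on points and Lebesgue measure on boxes. For a function $F$ on $\mathcal O$, let $\|F\|$ be the largest supremum norm of $F$ and its derivatives up to order $\lfloor n/2\rfloor+1$. If $\mathcal O$ is finite, this is just $\max_o|F(o)|$.

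A \emph{record} at time $t$ consists of a randomized function $s$ of $(o_1,\dots,o_{t-1})$ and, for each $k>t$, a randomized function $r_k$ of $o_k$. All randomizations are independent. For $j\ge t$ put $r^j=(r_{t+1},\dots,r_j)$ and
\[
X_j(o)=\E[x_j\mid s,o_t=o,r^j],\qquad \bar X_j=\E[x_j\mid s,r^j].
\]
The world is \emph{regular} if there is $\kappa\ge1$ such that, for all $t\le T$ and all records, almost surely:
\begin{itemize}
\item[(R1)] the density $q$ of $o_t$ given $(s,r^T)$ satisfies $q\ge1/\kappa$ and $\|q\|\le\kappa$;
\item[(R2)] $\E\big[\sum_{j=t}^T\|X_j-\bar X_j\|^2\mid s\big]\le\kappa$.
\end{itemize}
Thus no observation is ruled out by the others, and one observation has bounded total influence on later inferences. A regular world with $2\le|\mathcal O|<\infty$ is \emph{nondegenerate} if also:
\begin{itemize}
\item[(D1)] for some $\Delta>0$, all records and all $o\ne o'$, we have $|X_t(o)-X_t(o')|\ge\Delta$;
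\item[(D2)] the matrix $\Pr(o_{t-1}=o,\,o_t=o')$ is nonsingular.
\end{itemize}

The \emph{Gaussian world} of \cite{bp} is $x_t=Ax_{t-1}+\eta_{{\rm p},t}$ with $|A|<1$, measured as $w_t=x_t+\eta_{{\rm o},t}$. The noises are independent centered Gaussians with variances $\sigma_{\rm p}^2>0$ and $\sigma_{\rm o}^2\ge0$. A \emph{saturating} sensor reports $w_t$ if $|w_t|\le R$, and otherwise only the direction of overflow. A \emph{quantizing} sensor reports which of $N\ge2$ intervals of positive length, partitioning $\R$, contains $w_t$.

\begin{proposition}\label{worlds}
The following worlds are regular.
\textbf{(1)} Any hidden Markov world with bounded states, a transition density lying between two positive constants, observation densities $e(\cdot|x)$ with $\sup_x\|e(\cdot|x)\|<\infty$, and a stationary observation density bounded away from zero.
\textbf{(2)} The Gaussian world with any saturating or quantizing sensor. With a quantizing sensor and $A\ne0$, it is also nondegenerate.
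\end{proposition}
The proof is in Appendix~\ref{app-worlds}.

\section{Method: Feedback as Shared Randomness}
We remove feedback one step at a time, working backwards from time $T$. At each step, sensor and brain share a random seed that contains two fictitious feedback signals, $Z_+$ and $Z_-$. The sensor picks one and responds as if it had received it.

This alone would lose the benefit of the real feedback, which is of first order in its amplitude. However, the seed also prescribes a random, observation-dependent bias in the sensor's choice between $Z_+$ and $Z_-$. The bias has mean zero, so it costs no energy. Since the brain knows the seed, the choice now tells it something about the observation.

Under squared error, the brain can correct its estimate so that this new information cancels the first-order loss exactly. Intuitively, whatever freedom the sensor had to respond to feedback can be used to signal instead. Only the squared size of the correction remains to be paid, and it is bounded by a multiple of the information in the original feedback (Appendix~\ref{app-replace}). Finally, a favorable value of the seed can be fixed, so shared randomness is only a device of the proof.

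\section{Results}
\subsection{Conditions for Feedback to be Useless}
In the first theorem, Eqs~\ref{fb} and \ref{ff} may be replaced by arbitrary memoryless channels. They may vary with time and have any standard Borel alphabets.

\begin{theorem}\label{main}
Every regular world has a constant $K<\infty$ such that, for all horizons and channels:

\textbf{(1)} For every strategy there is a feedforward strategy with shared randomness that has the same law of $(o_t,u_t)$ at each time, and whose estimates $\hat x_t'$ satisfy
\begin{equation}\label{mainineq}
\sum_t\E|x_t-\hat x_t'|^2\le\sum_t\E|x_t-\hat x_t|^2+K\sum_tI(y^{t-1};z_t).
\end{equation}

\textbf{(2)} Suppose the feedback channel is Eq~\ref{fb}, its price is $\Ub>K/2$, and the feedforward cost is any nonnegative function of $u_t$. Then every strategy of finite cost with $\sum_t\E p_t^2>0$ is strictly worse than some deterministic feedforward strategy. In particular,
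\[
\Uc(\Uf)\le K/2\quad\text{for every }\Uf .
\]
\end{theorem}
The proof is in Appendix~\ref{app-main}. The theorem covers, for example, feedforward populations of Poisson neurons of any size, with the same $K$.

{\bf The loss function matters:} Let $T=2$, and let $x_t=o_t=\pm1$ be symmetric and flip with probability $1/4$. Replace squared error by the probability of a wrong guess. The first feedforward channel is free and noiseless. The second accepts $u\in\{0,\pm1\}$ at cost $|u|/8$, and outputs $u$ or $0$ with equal probability.

Without feedback, the output $0$ has likelihood ratio at most $2$ against prior odds of $3$, so the brain then guesses $x_1$. Each state that the sensor signals costs $1/16$ and saves at most $1/16$. The optimum is therefore $1/4$.

Now let $p_2=\varepsilon x_1$, and let the sensor send $x_2$ only if ${\rm sign}(z_2)\ne x_2$. With $\gamma=\Pr(0<\eta_{\rm b}<\varepsilon)\sim\varepsilon/\sqrt{2\pi}$, the cost is $1/4-3\gamma/16+\Ub\varepsilon^2$. Feedback is useful at every price, although this world is regular.

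\subsection{Non-monotonic Transitions between Strategies}
From here on both channels are Gaussian, as in Eqs~\ref{fb} and \ref{ff}.

\begin{theorem}\label{reentry}
In a nondegenerate world,
\textbf{(1)} silence is optimal for $\Uf\ge\kappa$ at every feedback price, so $\Uc(\Uf)=0$ there;
\textbf{(2)} $\Uc(\Uf)\to0$ as $\Uf\to0$; and
\textbf{(3)} $\Uc(\Uf)>0$ for all sufficiently small $\Uf>0$.
\end{theorem}

Fix a sufficiently small feedback price $\Ub>0$. Feedback is then exactly useless when feedforward messages are cheap, strictly useful at some intermediate feedforward prices, and useless again at high prices. By Proposition~\ref{worlds}, this holds in the Gaussian world with $A\ne0$ for every quantizing sensor and every level of observation noise.

The linear theory also has a second feedforward phase just before silence. We prove that this phase exists in the \emph{two-state world}, where $x_t=o_t=\pm1$ is a symmetric Markov chain with $\E[x_t\mid x_{t-1}]=Ax_{t-1}$ and $0<|A|<1$.

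\begin{theorem}\label{dome}
In the two-state world let $U_*=1/(1-A^2)$, and let $\Uf>0$. Then
\textbf{(1)} at every feedback price, silence is optimal if and only if $\Uf\ge U_*$;
\textbf{(2)} $\Uc(\Uf)\to0$ both as $\Uf\to0$ and as $\Uf\to U_*$; and
\textbf{(3)} $\Uc(\Uf)>0$ if and only if $\Uf<U_*$.
\end{theorem}

For small fixed $\Ub>0$, increasing $\Uf$ therefore passes through feedforward coding, predictive coding, feedforward coding, and silence. Both theorems are proved in Appendices~\ref{app-small}--\ref{app-positive}.

\subsection{Useful Feedback Need Not be the Cheaper Channel}
The linear phase boundary in \cite{bp} lies below the line $\Ub=\Uf$. Linear feedback passes its noise into the residual. A quantized prediction can instead be received almost without error, using energy only logarithmic in the required precision. The next theorem shows that no code can obtain a leading-order benefit with feedback energy of smaller order.

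\begin{theorem}\label{scale}
Consider the Gaussian world with $A\ne0$, unit state variance, and the ideal sensor $o_t=x_t$. Let $\Uf\to0$, with $\Ub$ depending on $\Uf$. Then
\begin{equation}
\frac{J(\Uf,\Ub)}{2\sqrt{\Uf}}\longrightarrow
\begin{cases}
\sqrt{1-A^2}&\text{if }\ \Ub\log(1/\Uf)/\sqrt{\Uf}\to0,\\
1&\text{if }\ \Ub\log(1/\Uf)/\sqrt{\Uf}\to\infty\ \text{ or }\ \Ub=\infty.
\end{cases}
\end{equation}
Moreover, for every $L$ there are a price $\Uf>0$ and a quantizing sensor of $x_t$ with $L\,\Uf\le\Uc(\Uf)<\infty$.
\end{theorem}
The proof is in Appendix~\ref{app-scale}.

\section{Discussion}
In regular worlds, the complete shutdown of feedback at a finite price does not depend on linear codes, on Gaussian states, or on the feedforward channel. For nondegenerate finite-level sensors, the non-monotonic dependence on the feedforward price also survives optimization over all codes. These two predictions of \cite{bp} can thus be tested without first establishing that a circuit is linear.

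The location of the boundary is more sensitive to the code. In \cite{bp}, anatomical asymmetries between the two pathways decide whether feedback is cheap enough to use. Theorem~\ref{scale} shows that a much more costly feedback pathway can be worthwhile if it carries discrete predictions. It suggests that, when precision is high and feedback is expensive, predictions should be coarse and categorical while residuals remain graded.

{\bf Limitations.} Our constant $K$ depends on the range and resolution of the sensor. We do not prove that $\Uc$ is finite for a Gaussian sensor of unlimited range, which is the exact model of \cite{bp}. For that sensor, Theorem~\ref{scale} locates only the leading-order benefit, and only without observation noise. The second feedforward phase is proved only for the two-state world. We do not show that the feedforward prices at which feedback is useful form a single interval. Sensors with memory are not covered.

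\appendix
\section{Appendix}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the world and may change between occurrences. The standard normal density is $\varphi$, and total variation $\TV$ takes values in $[0,1]$. Statements about every $s$ hold outside a null set.

\subsection{Isolating one time step}\label{app-step}
Suppose that all steps after $t$ are feedforward, possibly with independent shared seeds $\omega_k$. Then $s=y^{t-1}$ and $r_k=(\omega_k,y_k)$ form a record. Its joint law with the world does not depend on the choices made at step $t$. We drop the index $t$ from $p,z,h,u,y$, and write $\nu_s$ for the law of $z$ given $s$.

Given $(s,o_t)$, the pair $(z,y)$ is independent of the world and of $r^T$. For any estimate $g_j(s,y,r^j)$ of $x_j$, it follows that
\[
\E|x_j-g_j|^2=\E|x_j-X_j(o_t)|^2+\E|X_j(o_t)-g_j|^2 .
\]
The first term does not depend on step $t$. Define
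\begin{equation}
\ell_o(s,y)=\E\Big[\sum_{j=t}^T|X_j(o)-g_j(s,y,r^j)|^2\ \Big|\ s,o_t=o\Big],
\end{equation}
where $y$ is held fixed, and write $\E\ell=\E\,\ell_{o_t}(s,y)$. Up to terms that do not depend on step $t$, the total error is $\E\ell$. Likewise the total cost is the \emph{step cost} $\E\ell+\Uf\E u^2+\Ub\E p^2$.

Call the estimates \emph{admissible} if $|g_j-\bar X_j|\le\|X_j-\bar X_j\|$ for all $y$. Optimal estimates are averages of the $X_j(o)$, so we take them to be admissible. By (R1) and Bayes' rule, the law of $r^T$ given $(s,o_t)$ has density between $\kappa^{-2}$ and $\kappa^2$ relative to its law given $s$. By (R2), admissible estimates therefore satisfy, for every $y$,
\begin{equation}\label{Gamma}
\ell_o(s,y)\le\E\Big[\sum_j\|X_j-g_j\|^2\ \Big|\ s,o_t=o\Big]\le\Gamma:=4\kappa^3 .
\end{equation}

We also need an expansion of functions on $\mathcal O$. There are countably many functions $e_i:\mathcal O\to[-1,1]$ and probabilities $\pi_i>0$ such that every $F$ with $\|F\|<\infty$ has coefficients $F_i$, linear in $F$, with
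\begin{equation}\label{fourier}
F=\sum_iF_ie_i,\qquad\sum_i|F_i|^2/\pi_i\le C\|F\|^2 .
\end{equation}
For an isolated point, use its indicator. For a box, apply a bounded linear extension operator to a torus and use the real Fourier series, with $\pi_i\propto(1+|i|)^{-2m}$ and $m=\lfloor n/2\rfloor+1$. These weights are summable because $2m>n$, and Parseval's identity gives the bound.

\subsection{Replacing feedback by shared randomness}\label{app-replace}
Let $g_j$ be the optimal estimates for the original step. Fix a probability measure $\mu$ on feedback outputs, and a function $\psi(s,z)$ with $|\psi|\le1/4$ and $\int\psi(s,z)\mu(dz)=0$. Let $Z_\pm$ be independent samples of $\mu$, independent of everything else. Put
\begin{align*}
\tau&=\E\,\TV\big(\nu_s,(1+\psi(s,\cdot))\mu\big),&\bar\psi(o,z)&=\E[\psi(s,z)\mid o_t=o],\\
\theta_0(o)&=\bar\psi(o,Z_+)-\bar\psi(o,Z_-),&\theta_1&=\psi(s,Z_+)-\psi(s,Z_-),
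\end{align*}
and $b(o)=\theta_0(o)-\theta_1$. We have $\bar\psi(o,z)=\E_{s'}[\psi(s',z)\,q(o|s')/q(o)]$, where $s'$ is an independent copy of $s$. Hence (R1) gives
\begin{equation}\label{bnorm}
\|b\|\le\sum_\pm\big(|\psi(s,Z_\pm)|+C\,\E_{s'}|\psi(s',Z_\pm)|\big).
\end{equation}

Let $W_o^\pm$ be the law of $y$ when the sensor sends $h(o,Z_\pm)$. Put $M_o=(W_o^++W_o^-)/2$ and $D_o=(W_o^+-W_o^-)/2$. A \emph{multiplier} is a bounded function $\lambda_o(y)$, which may also depend on $s$ and $Z_\pm$, such that
\begin{equation}\label{match}
\int\lambda_o\ell_o\,dD_o=\int\ell_o\,dD_o\quad\text{for every }o.
\end{equation}
The constant $1$ is always a multiplier. We use others only when $\mathcal O$ is finite.

\begin{lemma}\label{replace}
Let $f_j(o)=b(o)\lambda_o(y)(X_j(o)-g_j)$. Step $t$ can be replaced by a feedforward step with a shared seed that preserves the law of $(o_t,u)$ and increases the total error by at most
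\begin{equation}\label{excess}
2\Gamma\tau+C\,\E\sum_j\int\|f_j\|^2\,dM_{o_t}.
\end{equation}
\end{lemma}

\begin{proof}
The seed consists of $Z_\pm$, a fair sign $\epsilon$, and an index $i\sim\pi$, all independent. On observing $o$, the sensor sends $h(o,Z_\pm)$ with probability $(1\pm\theta)/2$, where
\[
\theta=\theta_0(o)+\tfrac12\epsilon\,e_i(o)\in[-1,1].
\]
Thus $y$ has conditional law $M_o+\theta D_o$. Expand $f_j=\sum_if_{ji}e_i$ as in Eq~\ref{fourier}. The coefficients depend only on $(s,y,r^j,Z_\pm)$, so the brain can use the estimate $g_j+\epsilon f_{ji}/\pi_i$.

Expand the squared error and average over $\epsilon$ and $i$, writing $o=o_t$. The term without the correction is $\E\int\ell_o\,d(M_o+\theta_0D_o)$. The cross term is
\[
-\E\sum_j\int\Big\langle X_j(o)-g_j,\ \sum_if_{ji}e_i(o)\Big\rangle dD_o
=-\E\,b(o)\!\int\lambda_o\ell_o\,dD_o=-\E\,b(o)\!\int\ell_o\,dD_o .
\]
These two terms sum to $\E\int\ell_o\,d(M_o+\theta_1D_o)$. Because $\psi$ has mean zero, this is the value of $\E\ell$ when $z$ is drawn from $(1+\psi(s,\cdot))\mu$. By Eq~\ref{Gamma} it exceeds the original $\E\ell$ by at most $\Gamma\tau$. Since $M_o+\theta D_o\le2M_o$, the remaining quadratic term is at most
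\[
2\,\E\sum_j\int\sum_i\frac{|f_{ji}|^2}{\pi_i}\,dM_o\le C\,\E\sum_j\int\|f_j\|^2dM_o .
\]

It remains to restore the law of $(o_t,u)$. First switch to the optimal estimates for the new step. This does not increase the error, and Eq~\ref{Gamma} now holds for each value of the seed. Given $o$, the selected signal has law $(1+\bar\psi(o,\cdot))\mu$, whereas the original $z$ has law $\E[\nu_s\mid o_t=o]$. By convexity, their mean total variation distance is at most $\tau$. Let the sensor pass the selected signal through a maximal coupling of these two laws before applying $h$. This restores the law exactly and adds at most $\Gamma\tau$ to the error. All private randomness can finally be included in the seed.
\end{proof}

\subsection{The value of feedback is at most linear in its information}\label{app-main}
\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{(1)} Consider one step. We may assume $I(s;z)<\infty$. Let $\mu$ be the law of $z$, and let $\xi=d\nu_s/d\mu-1$. Let $\xi^c$ be $\xi$ clipped to $[-1/8,1/8]$, and take
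\begin{equation}\label{clip}
\psi=\xi^c-\int\xi^c\,d\mu .
\end{equation}
The function $H(\xi)=(1+\xi)\log(1+\xi)-\xi$ is convex, vanishes at $0$, and is at least $\xi^2/3$ on $[-1/8,1/8]$. Hence $(\xi^c)^2\le3H(\xi)$ and $|\xi-\xi^c|\le24H(\xi)$. Since $\int\xi\,d\mu=0$ and $\E\int H(\xi)d\mu=I(s;z)$, we obtain
\[
\tau\le\E\int|\xi-\xi^c|\,d\mu\le24\,I(s;z),\qquad\E\int\psi^2d\mu\le3\,I(s;z).
\]
Apply Lemma~\ref{replace} with $\lambda=1$. The product rule gives $\|f_j\|\le C\|b\|\,\|X_j-g_j\|$. By Eqs~\ref{Gamma} and \ref{bnorm}, the error increases by at most
\[
2\Gamma\tau+C\Gamma\,\E\|b\|^2\le K\,I(s;z).
\]
Make this replacement for $t=T,T-1,\dots,1$. Replacing a step does not affect earlier steps, so each $I(y^{t-1};z_t)$ has its original value when it is used. Nor does it affect the laws of later pairs $(o_k,u_k)$, because those steps are already feedforward. Summing gives Eq~\ref{mainineq}.

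\textbf{(2)} For Gaussian feedback, $I(s;z)\le\E\,\KL(\nu_s\,\|\,\mathcal N(0,1))=\E p^2/2$. The replacement preserves the feedforward cost, so it lowers the total cost by at least $(\Ub-K/2)\sum_t\E p_t^2$. Some value of the seeds does at least as well as their average.
\end{proof}

\subsection{Silence, and a criterion for a vanishing critical price}\label{app-small}
In this and the next three subsections, $\mathcal O$ is finite and both channels are Gaussian.

{\bf Silence:} Let $S_s=\E[\sum_j|X_j(o_t)-\bar X_j|^2\mid s]$ be the conditional cost of a silent step, and let $P_s=\E[u^2\mid s]$. For optimal estimates, orthogonality gives
\begin{equation}\label{gain}
S_s-\E[\ell\mid s]=\sum_j\E\big[|g_j-\bar X_j|^2\mid s\big].
\end{equation}
Suppose that later steps are silent. Then $|g_j-\bar X_j|$ is at most $2\|X_j-\bar X_j\|$ times the total variation between the laws of $o_t$ before and after observing $y$. By Pinsker's inequality, (R2), and the capacity of the Gaussian channel, the right side of Eq~\ref{gain} is at most $\kappa\log(1+P_s)\le\kappa P_s$. Backward induction proves Theorem~\ref{reentry}(1).

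{\bf Normalizing a step:} Fix $\Ub>0$. To show that $\Uc\le\Ub$ near some limiting value of $\Uf$, it suffices to show that every step can be replaced by a feedforward step of no greater cost. We consider an arbitrary sequence of steps, with arbitrary horizons and records, along which $\Uf$ tends to that limit. We show that the replacement is eventually possible. Terms $o(1)$ refer to this sequence.

Two changes never increase the step cost. First, set $h=0$ wherever $\Uf h^2>\Gamma$; this is harmless by Eq~\ref{Gamma}. Now let $\Psi_s(p)$ be the mean of $\ell+\Uf u^2$ given $s$, when the brain sends $p$ and estimates optimally. Second, set $p(s)=0$ wherever that is cheaper. We may therefore assume
\begin{equation}\label{normal}
\Uf h^2\le\Gamma,\qquad\Psi_s(p(s))+\Ub p(s)^2\le\Psi_s(0).
\end{equation}
Because $\TV(\mathcal N(p,1),\mathcal N(0,1))\le|p|/2$, we also have
\begin{equation}\label{lip}
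|\Psi_s(p)-\Psi_s(0)|\le\Gamma|p|.
\end{equation}

\begin{lemma}\label{small}
Take $\mu=\mathcal N(0,1)$, and suppose $\sup_s|p(s)|=o(1)$. Suppose that for every $\varepsilon>0$, with probability $1-o(1)$ over $Z_\pm$ uniformly in $s$, there is a multiplier satisfying
\begin{equation}\label{smallmult}
\int\lambda_o^2\ell_o\,dM_{o'}\le\varepsilon\quad\text{for all }o,o'.
\end{equation}
Then eventually the step can be replaced by a feedforward step of no greater cost.
\end{lemma}
\begin{proof}
Here $\xi=e^{pz-p^2/2}-1$ has $L^4(\mu)$ norm at most $C|p|$. Define $\psi$ by Eq~\ref{clip}. Since $|\xi-\xi^c|\le8^3\xi^4$, we have $\tau\le C\E p^4=o(1)\E p^2$. By Eq~\ref{bnorm}, the $L^4$ norm of $\|b\|$ given $s$ is at most $C(|p(s)|+\E|p|)$.

Use the assumed multiplier where it exists. Elsewhere use $\lambda=1$, for which the integral in Eq~\ref{smallmult} is at most $\Gamma$. The laws of $r^T$ given $(s,o)$ and given $(s,o')$ differ by a factor of at most $\kappa^4$. Hence the second term of Eq~\ref{excess} is at most
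\[
C\sum_{o,o'}\E\Big[b(o)^2\int\lambda_o^2\ell_o\,dM_{o'}\Big]\le C(\varepsilon+o(1))\,\E p^2,
\]
where Cauchy--Schwarz handles the exceptional event. Choose $\varepsilon$ with $C\varepsilon<\Ub$. The added error is then eventually at most the feedback cost saved.
\end{proof}

\subsection{Cheap feedforward messages}\label{app-cheap}
When decoding is reliable, the brain can confine its correction for symbol $o$ to outputs that other symbols rarely produce.

\begin{lemma}\label{gap}
Let $\ell_o:\R\to[0,\Gamma]$ satisfy $\ell_o+\ell_{o'}\ge\Delta^2/2$ for $o\ne o'$. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,\Gamma,\Delta$, with the following property. If $W_o^\pm=\mathcal N(u_o^\pm,1)$ and $\int\ell_o\,dW_o^\pm\le\delta$ for all $o$ and both signs, then some multiplier with $|\lambda|\le2$ satisfies Eq~\ref{smallmult}.
\end{lemma}
\begin{proof}
Choose $a$ with $4\Gamma\int_{|y|\ge a}\varphi\le\varepsilon$. If $u$ and $v$ are centers belonging to different symbols, then
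\[
\frac{\Delta^2}{2}\int\min\{\varphi(y-u),\varphi(y-v)\}\,dy\le2\delta .
\]
Thus $|u-v|\ge L$, where $L\to\infty$ as $\delta\to0$. Take $\delta$ so small that
\[
4\delta\le\varepsilon,\qquad L\ge2a+2,\qquad\frac{\delta}{\varphi(a+1)}\le\frac{\Delta^2}4,\qquad\frac{\Gamma}{L-1-a}\le\frac{\Delta^2}4 .
\]
Fix $o$. Let $V$ be the set of centers of the other symbols, and let $B=\{y:{\rm dist}(y,V)\ge a\}$. We claim that
\begin{equation}\label{tail}
\int_{B^c}\ell_o\,d|D_o|\le\int_B\ell_o\,d|D_o| .
\end{equation}

This is trivial if the two centers of $o$ coincide. Otherwise call them $u>u'$, and put $k=u-u'$ and $m=(u+u')/2$. The density of $|D_o|$ is the sum of
\[
\zeta(y)=\tfrac12\varphi(y-u)\big(1-e^{-k(y-m)}\big)_+
\]
and its mirror image about $m$. By symmetry it suffices to treat $\zeta$. On its support, $(\log\zeta)''\le-1$. Its mode $y_0$ satisfies
\[
0<y_0-u=\frac{k}{e^{k(y_0-m)}-1}\le\frac1{y_0-m}\le\frac1{y_0-u},
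\]
so $y_0$ lies within $1$ of $u$.

Let $v$ be the nearest point of $V$ to the right of $y_0$, if there is one, and let $o'$ be its symbol. Put $y_1=v-a$, so that $y_1-y_0\ge L-1-a$. The interval $I=[y_1-1,y_1]$ lies in $B$ and to the right of $y_0$. On it,
\[
\int_I\ell_o\ge\frac{\Delta^2}2-\int_I\ell_{o'}\ge\frac{\Delta^2}2-\frac{\delta}{\varphi(a+1)}\ge\frac{\Delta^2}4 .
\]
Beyond $y_1$ we have $(\log\zeta)'\le-(y_1-y_0)$. Since $\zeta$ decreases on $I$,
\[
\int_{y_1}^\infty\zeta\ell_o\le\frac{\Gamma\zeta(y_1)}{L-1-a}\le\frac{\Delta^2}{4}\zeta(y_1)\le\int_I\zeta\ell_o .
\]
The same argument applies to the left of $y_0$, where the tail vanishes if it starts outside the support of $\zeta$. The two tails cover $B^c$ and the two intervals are disjoint. This proves Eq~\ref{tail}.

Consequently $\lambda_o=\gamma\,{\rm sign}(D_o)\mathbf 1_B$ satisfies Eq~\ref{match} for some constant $|\gamma|\le2$. The integral in Eq~\ref{smallmult} is at most $4\delta$ if $o'=o$, and at most $4\Gamma\int_{|y|\ge a}\varphi$ otherwise.
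\end{proof}

\begin{proof}[Proof of Theorem~\ref{reentry}(2)]
Let $\Uf\to0$. Consider the feedforward step that sends the symbols with spacing $\Uf^{-1/4}$, with the brain decoding the nearest symbol $\hat o$ and estimating $X_j(\hat o)$. Its step cost is at most some $\chi=\chi(\Uf)=o(1)$, for every record. So we need only consider steps of cost at most $\chi$ that satisfy Eq~\ref{normal}.

For such a step, $\E p^2\le\chi/\Ub$, and Eq~\ref{lip} gives $\E\Psi_s(0)=o(1)$. Choose $s_0$ with $\Psi_{s_0}(0)=o(1)$. Round the corresponding estimate of $x_t$ to the nearest $X_t(o)$. By (D1) and (R1), this gives a rule $\hat o(y)$ that errs with probability $o(1)$ under every symbol when $p=0$. Also $\Uf\E h(o,Z)^2=o(1)$ for every $o$, where $Z\sim\mathcal N(0,1)$.

When $p=0$, the law of $y$ given $o$ does not depend on $s$. The same rule therefore gives $\sup_s\Psi_s(0)=o(1)$. By Eq~\ref{normal}, both $|p(s)|$ and $\Psi_s(p(s))$ are $o(1)$ uniformly in $s$. For the optimal estimates of the given step, it follows that
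\[
\E_{Z_\pm}\int\ell_o\,dW_o^\pm\le\kappa\Psi_s(p(s))+\Gamma|p(s)|=o(1).
\]
The term $j=t$ of $\ell$ and (D1) give $\ell_o+\ell_{o'}\ge\Delta^2/2$. By Markov's inequality, Lemma~\ref{gap} applies with probability $1-o(1)$, uniformly in $s$. Lemma~\ref{small} and backward induction give $\Uc(\Uf)\le\Ub$ for small $\Uf$. As $\Ub>0$ was arbitrary, $\Uc(\Uf)\to0$.
\end{proof}

\subsection{The approach to silence in the two-state world}\label{app-two}
This world is regular by Proposition~\ref{worlds}(1). It is nondegenerate because $X_t(o)=o$ and $A\ne0$.

\begin{proof}[Proof of Theorem~\ref{dome}(1) and (2)]
\textbf{(1)} Given $r^j$, the states from $t$ to $j$ still form a Markov chain. Conditioning adds the same constant to the log-odds of the two rows of each transition matrix. The difference between the rows is largest when this constant is zero, and then has magnitude $|A|$. Hence $|X_j(1)-X_j(-1)|\le2|A|^{j-t}$. Apply Pinsker's inequality and the capacity bound, conditionally on $(s,r^j)$, in Eq~\ref{gain}. For every record we obtain
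\begin{equation}\label{twogain}
S_s-\E[\ell\mid s]=\sum_j\E\big[|g_j-\bar X_j|^2\mid s\big]\le U_*\log(1+P_s).
\end{equation}
Backward induction shows that silence is optimal for $\Uf\ge U_*$.

Conversely, send $u_t=\gamma x_t$ and estimate $x_t$ by $\gamma\sum_{k\ge0}A^ky_{t-k}$. The long-run cost is $1-(U_*-\Uf)\gamma^2+O(\gamma^4)$. If $\Uf<U_*$, this beats silence for small $\gamma$.

\textbf{(2)} The limit at zero is Theorem~\ref{reentry}(2). Let $\Uf\uparrow U_*$, and put $F(P)=\Uf P-U_*\log(1+P)$. This function is convex and is at least $-o(1)$. Moreover, $F(P)\le o(1)$ forces $P=o(1)$. By Eq~\ref{twogain},
\begin{equation}\label{Fbound}
\Psi_s(p(s))\ge S_s+F(P_s).
\end{equation}

We need only consider steps that beat silence and satisfy Eq~\ref{normal}. Jensen's inequality gives $F(\E u^2)+\Ub\E p^2\le0$, so $\E u^2$ and $\E p^2$ are $o(1)$. Since $h$ is bounded, (R1) gives $\E h(o,Z)^2=o(1)$ for both symbols. Thus $\Psi_s(0)\le S_s+o(1)$ for every $s$. Eqs~\ref{normal} and \ref{Fbound} now show that $|p(s)|$ and $P_s$ are $o(1)$ uniformly in $s$.

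Let $\ell_o^0$ be the value of $\ell_o$ for the estimates $\bar X_j$. It does not depend on $y$. It is at least $(1-|A|)^2$, because $|\bar X_t|\le|A|$. By the triangle inequality and Eq~\ref{twogain}, the mean of $\big(\sqrt{\ell_o}-\sqrt{\ell_o^0}\big)^2$ given $(s,o)$ is $o(1)$. The law of $y$ given $(s,o)$ tends to $\mathcal N(0,1)$ in total variation. Since $\ell_o\le\Gamma$, we conclude that $\int|\ell_o-\ell_o^0|^2\varphi=o(1)$ uniformly in $s$.

With probability $1-o(1)$, all the $|h(o,Z_\pm)|$ are at most $1$. On this event, take $\lambda_o=0$ if $D_o=0$. Otherwise the probability measure $|D_o|/|D_o|(\R)$ has density at most $C\varphi(y)e^{2|y|}$, by the mean value theorem. Cauchy--Schwarz gives $\int|\ell_o-\ell_o^0|\,d|D_o|=o(1)\,|D_o|(\R)$. As $D_o(\R)=0$,
\[
\gamma_o:=\frac{\int\ell_o\,dD_o}{\int\ell_o\,d|D_o|}=o(1).
\]
The multiplier $\lambda_o=\gamma_o\,{\rm sign}(D_o)$ thus eventually satisfies Eq~\ref{smallmult}, and Lemma~\ref{small} completes the proof.
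\end{proof}

\subsection{Conditions for a positive critical price}\label{app-positive}
Fix $\Uf>0$. In this subsection constants may depend on $\Uf$, but not on $T$.

\begin{lemma}\label{subtract}
Suppose that for all large $T$ there is a feedforward strategy whose total cost is within $O(1)$ of the feedforward optimum, with $\E u_t^2\le C$ for all $t$. Suppose that $m_t=\E[u_t\mid y^{t-1}]$ satisfies $\E m_t^2\ge c$ for at least $cT$ times. Then $\Uc(\Uf)>0$.
\end{lemma}
\begin{proof}
At those times send $p_t=Gm_t$ and $u_t'=\beta(h_t(o_t)-z_t/G)$, where $\beta=(1-G^{-2})^{-1/2}$. From the new output $y_t'$ the brain forms
\[
y_t'/\beta+m_t=h_t(o_t)-\eta_{{\rm b},t}/G+\eta_{{\rm f},t}/\beta .
\]
The noise here is again standard Gaussian. Using this quantity in place of $y_t$ reproduces the original estimates in law. For a large constant $G$, the feedforward energy is
\[
\beta^2(\E u_t^2-\E m_t^2+G^{-2})\le\E u_t^2-c/2 .
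\]
The feedback energy is at most $CG^2$. For small $\Ub>0$ the average cost falls by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reentry}(3)]
Take a feedforward strategy whose total cost is within $\chi(\Uf)$ of optimal, with $\chi$ as in Appendix~\ref{app-cheap}. Every step cost is at most $2\chi$, since otherwise replacing that step would save more than $\chi$. Hence $\E u_t^2\le2\chi/\Uf$.

As in Appendix~\ref{app-cheap}, there are rules $\hat o_t(y_t)$ whose error probabilities tend to zero with $\Uf$, uniformly in $t$ and $T$. For small $\Uf$ this forces $\max_o|h_t(o)|\ge1$. By (D2), it also bounds below the smallest singular value of the matrix $\Pi_{oo'}=\Pr(\hat o_{t-1}=o,\,o_t=o')$. For $t\ge2$, therefore,
\[
\E m_t^2\ge\E\big(\E[u_t\mid\hat o_{t-1}]\big)^2\ge|\Pi h_t|^2\ge c .
\]
Lemma~\ref{subtract} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dome}(3)]
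For $\Uf\ge U_*$, part (1) gives $\Uc=0$. Let $\Uf<U_*$. Take a feedforward strategy within $1$ of optimal, with $\Uf h_t^2\le\Gamma$. Write $h_t(x)=a_t+\gamma_tx$.

The strategy's total error is below that of silence by at least $cT$, by the proof of part (1). The offsets $a_t$ do not affect the error, so Eq~\ref{twogain} bounds this reduction by $U_*\sum_t\gamma_t^2$. As the $\gamma_t$ are bounded, $|\gamma_t|\ge c$ at a positive fraction of times. Hence, for some fixed $n_0$, a positive fraction of times $t$ have this property and are preceded by another such time $t'\ge t-n_0$. At those times,
\[
\E m_t^2\ge{\rm Var}\,\E[u_t\mid y_{t'}]\ge\gamma_t^2A^{2n_0}\frac{\gamma_{t'}^2}{1+\gamma_{t'}^2}\ge c .
\]
Lemma~\ref{subtract} applies.
\end{proof}

\subsection{The price scale of quantized predictions}\label{app-scale}
\begin{proof}[Proof of Theorem~\ref{scale}]
Put $v=1-A^2=\sigma_{\rm p}^2$ and $\Lambda=\log(1/\Uf)$. At a given time write $x=x_t$, $s=y^{t-1}$, $P=\E u^2$ and $\mathcal E=\E(x-\hat x_t)^2$. The capacity bound gives
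\begin{equation}\label{cap}
\tfrac12\log(1+P)\ge I(x,s;y)=I(s;y)+I(x;y\mid s).
\end{equation}

{\bf Low feedback price:} The differential entropy of $x$ given $s$ is at least that of the process noise. Hence $I(x;y\mid s)\ge\frac12\log(v/\mathcal E)$, and $(1+P)\mathcal E\ge v$. Every strategy thus costs at least $2\sqrt{v\Uf}-\Uf$ per step.

For the matching upper bound, fix $\delta>0$ and put $a^2=8\Lambda$ and $G=(v\Uf)^{-1/4}$. Let $[\cdot]$ denote the nearest integer. Starting from $\check x_0=0$, use
\[
k_t=[A\check x_{t-1}/\delta],\quad p_t=ak_t,\quad\tilde k_t=[z_t/a],\quad u_t=G(x_t-\delta\tilde k_t),\quad\check x_t=y_t/G+\delta k_t .
\]
Gaussian tail bounds give $\E(\tilde k_t-k_t)^2=O(e^{-a^2/8})=O(\Uf)$. The estimate $\check x_t$ therefore has error $\sqrt{v\Uf}+O(\Uf)$. The process noise at time $t$ is independent of $Ax_{t-1}-\delta\tilde k_t$, so for $t\ge2$,
\[
\E u_t^2\le G^2(v+\delta^2/4+o(1)).
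\]
The feedback cost is $O(\Ub\Lambda)=o(\sqrt{\Uf})$. Letting $\Uf\to0$ and then $\delta\to0$ proves the first limit.

{\bf High feedback price:} The feedforward code $u=\Uf^{-1/4}x$ costs at most $2\sqrt{\Uf}$. For the lower bound, we need only consider times whose cost is at most $2\sqrt{\Uf}$. At such a time $\mathcal E\le2\sqrt{\Uf}$ and $\E p^2=o(\Lambda)$. All bounds below are uniform over these times and over strategies.

We first show that $y$ alone nearly determines $x$. Write $\hat x_t=g(s,y)$, and let $s'$ be an independent copy of $s$. Let $\mathsf P$ be the law of $(s,x,z,y)$ and $\mathsf P'$ the law of $(s',x,z,y)$. Both use the same kernel from $(x,z)$ to $y$. The chain rule and convexity of relative entropy give
\[
\KL(\mathsf P'\|\mathsf P)\le\E\,\KL\big(\mathcal N(0,1)\,\|\,\mathcal N(Ax_{t-1},v)\big)+\tfrac12\E\big(p(s)-p(s')\big)^2=o(\Lambda).
\]
The event $B=\{|x-g|>\Uf^{1/8}\}$ has $\mathsf P(B)\le2\Uf^{1/4}$. By data processing,
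\[
\mathsf P'(B)\le\frac{\KL(\mathsf P'\|\mathsf P)+\log2}{\log(1/\mathsf P(B))}=o(1).
\]
Thus $\tilde x=g(s',y)$ satisfies $\tilde x-x\to0$ in probability.

It follows that $y$ must repeat what the brain already knows. To see this, let $\rho(x,s)$ be the density of $x$ given $s$, divided by $\varphi(x)$. For $0<\delta<1$ put
\[
F(x,s)=\log\big(\delta+(1-\delta)\min\{\rho(x,s),1/\delta\}\big).
\]
The conditional density is a mixture of Gaussians of variance $v$. Hence $F$ is bounded, and is Lipschitz in $x$ on compact sets uniformly in $s$. Also $\E_se^{F(x,s)}\le1$ for each fixed $x$. The variational formula for relative entropy gives
\begin{align*}
I(s;y)\ge I(s;\tilde x)&\ge\E F(\tilde x,s)=\E F(x,s)-o(1)\\
&\ge I(s;x)+\log(1-\delta)-\E\big(\log(\delta\rho(x,s))\big)_+-o(1).
\end{align*}
Since $\rho\le v^{-1/2}e^{x^2/2}$, the two terms involving $\delta$ vanish uniformly as $\delta\to0$. Therefore $I(s;y)\ge I(s;x)-o(1)$. Eq~\ref{cap} becomes
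\[
\tfrac12\log(1+P)\ge I(x;s,y)-o(1)\ge\tfrac12\log(1/\mathcal E)-o(1).
\]
Thus $\mathcal E+\Uf P\ge(2-o(1))\sqrt{\Uf}$, which proves the second limit.

{\bf Quantizing sensors:} Take $\Ub=L\Uf$. For small $\delta$ and $\Uf$, the bound obtained for the explicit scheme is strictly below $J(\Uf,\infty)$. Fix these values, and feed the scheme a finite-level quantization of $x_t$. As the mean squared quantization error tends to zero, the bounds on its error and energies change by a vanishing amount, uniformly in $t$. Quantizing the sensor cannot lower the feedforward optimum. So $\Uc(\Uf)\ge L\Uf$ for a fine enough quantizer. Finiteness follows from Theorem~\ref{main} and Proposition~\ref{worlds}.
\end{proof}

\subsection{Regularity of hidden Markov and Gaussian worlds}\label{app-worlds}
\begin{proof}[Proof of Proposition~\ref{worlds}]
Extend the chain to times $0$ and $T+1$, and let $\mathsf k$ be its transition density. Let $Q(o)$ be the density of $o_t$ given $(x_{t-1},x_{t+1})$. In both cases $\|Q\|\le C$. In case (1), $Q$ is an average of the $e(\cdot|x)$. In case (2), it consists of densities and probabilities of a Gaussian with fixed positive variance. The density of $o_t$ given $(s,r^j)$ is $q=\E[Q\mid s,r^j]$, so $\|q\|\le C$. For $j>t$, Bayes' rule gives
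\begin{equation}\label{cov}
X_j(o)-\bar X_j={\rm Cov}\big(x_j,Q(o)\mid s,r^j\big)/q(o).
\end{equation}

{\bf A covariance bound for every record:} Let $x$ and $x'$ be conditionally independent copies of the state path given $(s,r^j)$, and put $d_k=x_k-x_k'$. The conditional density of $(x_{t+1},\dots,x_j)$ is a product of single-time factors and transition densities.

Condition further on the unordered pairs $\{x_k,x_k'\}$ for $t<k\le j$. A sign $\varsigma_k$ records which element belongs to $x$; use a fair sign if the two coincide. The single-time factors do not depend on these signs, and each transition factor depends only on $\varsigma_k\varsigma_{k+1}$. These products are therefore independent. Their means have magnitude
\[
\vartheta_k=\tanh\left|\frac12\log\frac{\mathsf k(x_k,x_{k+1})\,\mathsf k(x_k',x_{k+1}')}{\mathsf k(x_k,x_{k+1}')\,\mathsf k(x_k',x_{k+1})}\right| .
\]
For any function $|F|\le1$, it follows that
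\[
\big|{\rm Cov}(x_j,F(x_{t+1})\mid s,r^j)\big|
=\tfrac12\big|\E[d_j(F(x_{t+1})-F(x_{t+1}'))\mid s,r^j]\big|
\le\E\Big[|d_j|\prod_{k=t+1}^{j-1}\vartheta_k\ \Big|\ s,r^j\Big].
\]
By the Markov property, $Q(o)$ and its derivatives in Eq~\ref{cov} may be replaced by their conditional means given $(x_{t+1},s,r^j)$. Once $q\ge c$ is known, Jensen's inequality therefore gives
\begin{equation}\label{replica}
\E\big[\|X_j-\bar X_j\|^2\mid s\big]\le C\,\E\Big[|d_j|^2\prod_{k=t+1}^{j-1}\vartheta_k^2\ \Big|\ s\Big].
\end{equation}
Given $s$ alone, each copy has the original law of the state path.

\textbf{(1)} The law of $x_t$ given its neighbors is at least a constant multiple of the stationary law. So $Q\ge c$, which proves (R1). The $\vartheta_k$ are bounded away from $1$ and $d_j$ is bounded, so the bounds in Eq~\ref{replica} are summable. For $j=t$, the function $X_t(o)=\E[x_te(o|x_t)\mid s]/q(o)$ has bounded norm. This proves (R2).

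\textbf{(2)} Each observation confines $w_k$ to an interval, possibly a point, whose closure meets a fixed interval $[-R,R]$. We first show that
\begin{equation}\label{moment}
\E\big[|x_k|^{12}\mid o_0,\dots,o_{T+1}\big]\le C .
\end{equation}
Given the other states, $x_k$ is Gaussian with bounded variance. Its mean $m_k$ has magnitude at most $\beta=2|A|/(1+A^2)<1$ times the average magnitude of its neighbors.

Now condition also on $o_k$. The point of the observed interval nearest to $m_k$ has magnitude at most $\max(|m_k|,R)$. The distance of $w_k$ from this point is either zero or has a half-normal density multiplied by a nonincreasing function. It is thus stochastically dominated by that half-normal law. Given $w_k$, the state $x_k$ is Gaussian with bounded variance and mean between $m_k$ and $w_k$. Its conditional $L^{12}$ norm is therefore at most $|m_k|+C$.

Let $m_*$ be the largest $L^{12}$ norm of a state given all the observations. It is finite almost surely, and Minkowski's inequality gives $m_*\le\beta m_*+C$. This proves Eq~\ref{moment}. The same bound then holds given any record. With conditional probability at least $1/2$, both neighbors of $x_t$ lie in a fixed compact set, where $Q\ge c$. This proves (R1).

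For (R2) with $j=t$, condition on $x_{t-1}$. This expresses $qX_t$ as the conditional mean of a function of $o$ with norm at most $C(1+|x_{t-1}|)$. Hence $\|X_t\|\le C$.

For $j=t+l$ with $l\ge1$, we have $\vartheta_k=\tanh\big(|Ad_kd_{k+1}|/2\sigma_{\rm p}^2\big)$. Young's convolution inequality gives
\[
\sum_{k=t+1}^jx_k^2\le(1-|A|)^{-2}\Big(x_t^2+\sum_{k=t+1}^j\eta_{{\rm p},k}^2\Big),
\]
and likewise for $x'$. By Eq~\ref{moment} and Gaussian tail bounds, $\sum_k|d_kd_{k+1}|\le Cl$ outside an event of probability $O(l^{-6})$ given $s$. When this inequality holds, at least half of the $l-1$ factors $\vartheta_k$ are at most a fixed $\vartheta<1$. By Cauchy--Schwarz, the right side of Eq~\ref{replica} is at most $C(\vartheta^{l-1}+l^{-3})$. This is summable, which proves (R2).

{\bf Nondegeneracy:} Consider a quantizing sensor. If $\sigma_{\rm o}>0$, then
\[
\frac{d}{dw}\E[x_t\mid s,w_t=w]=\frac{{\rm Var}(x_t\mid s,w_t=w)}{\sigma_{\rm o}^2}\ge\frac{\sigma_{\rm p}^2}{\sigma_{\rm p}^2+\sigma_{\rm o}^2},
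\]
where the inequality follows by conditioning also on $x_{t-1}$. If $\sigma_{\rm o}=0$ the derivative is $1$. By (R1), the density of $w_t$ given $(s,o_t)$ is bounded. Its mean therefore stays a fixed distance from the finite endpoints of its interval. Together these facts give (D1).

Finally, $(w_{t-1},w_t)$ has a density of the form $f(w)f(w')e^{\alpha ww'}$, with $f>0$ and with $\alpha\ne0$ when $A\ne0$. For strictly increasing sequences $(w_i)$ and $(w_j')$, the determinant $\det[e^{\alpha w_iw_j'}]$ is nonzero and has a fixed sign \cite{karlin}. Integrating each variable over its quantization interval gives (D2).
\end{proof}

\end{document}
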